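# Correcting selection bias without a prior takes five offers and three levels of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller chooses among $n$ offers whose values are drawn i.i.d. from an unknown distribution with finite mean. The seller sees estimates with independent normal errors of known, positive standard deviations. Bax, Kuratti, McAfee, and Romero showed that, with at least three offers and unequal standard deviations, a small enough penalty on inaccurate estimates raises the expected value of the winner. How small the penalty must be depends on the unknown distribution.

We determine exactly when one rule improves on selecting the largest estimate for all distributions at once. If there are at least five offers and at least three distinct standard deviations, a single randomized rule is strictly better for every nondegenerate distribution. In all other cases, every rule that departs from the largest estimate on a set of positive measure is strictly worse for some distribution.

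*Keywords:* Auction, Selection bias, Admissibility, Empirical Bayes, Stein phenomenon

## 1. Introduction

A publisher who is paid per click or per purchase has to award an advertising opportunity before learning what each offer is worth. The usual practice is to estimate the values and take the largest estimate. When some estimates are less accurate than others, this favors offers whose estimates can be far too high.

Bax et al. (2012) proposed selecting the offer that maximizes $X_i-c\sigma_i$, where $X_i$ is the estimate and $\sigma_i$ is its standard deviation. Their main theorem assumes i.i.d. values, normal errors, at least three offers, and standard deviations that are not all equal. It says that expected first-price revenue has a positive derivative at $c=0$. So each nondegenerate value distribution has a profitable coefficient. The theorem does not identify a coefficient for a seller who does not know the distribution, and every fixed $c>0$ loses revenue for some distribution.

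In the same model, with positive standard deviations, we ask whether the quantifiers can be exchanged. Is there one correction that is profitable for every distribution? We answer this for every number of offers and every list of standard deviations. Such a correction exists if and only if there are at least five offers and at least three distinct standard deviations. It can keep the form $X_i-c\sigma_i$, with $c$ drawn at random using the current estimates. It needs no past auctions and no assumption on the value distribution other than a finite mean.

Section 2 reviews earlier results. Section 3 states the theorem and explains the ideas behind it. Section 4 applies it to pages with several advertising slots, and Section 5 lists open questions. The appendices contain the proofs.

## 2. Related work

The closest work is Bax et al. (2012). Our formula for the revenue from reversing a near tie is an exact, finite-width version of the calculation in their appendix. In the same model, Azizzadenesheli et al. (2023) show that the largest estimate and linear penalties can both be arbitrarily poor compared with the optimal rule. They give threshold rules with constant-factor guarantees when enough estimates are accurate. Mahdian et al. (2022) approximate minimax regret when values are adversarial. These guarantees allow a rule to earn less than the largest estimate on some instances. We allow no such loss.

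In statistics, Gupta and Miescke (1986) study selection of the largest normal mean under unequal variances, and Joo (2025) characterizes minimax-regret selection. Bhaskara et al. (2026) construct admissible rules that dominate a data-independent baseline. Gu and Koenker (2023) treat selection by empirical Bayes methods, which estimate the value distribution from many observations. Our comparison is with the largest estimate, and it is exact for each $n$.

Our theorem is a selection analogue of the phenomenon of Stein (1956), who showed that the usual estimator of a normal mean can be improved exactly from dimension three on. Averaging performance over i.i.d. means resembles the ensemble risk of Maruyama et al. (2022), who use normal priors. Our impossibility proofs use the limiting-prior method of Blyth (1951), and one ends with a recurrence argument in the spirit of Brown (1971). We also borrow the integration by parts behind Hardy's inequality (Hardy et al., 1952) and the hard-core point process of Matérn (1960).

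## 3. Theory of corrections without a prior

Values $\mu_1,\ldots,\mu_n$ are i.i.d. from a distribution $G$ on $\mathbb R$ with finite mean. Given the values, the estimates $X_i$ are independent and normal, with means $\mu_i$ and known standard deviations $\sigma_i>0$. We choose units so that $\max_i\sigma_i=1$.

A *rule* $\delta$ selects offer $i$ with probability $\delta_i(X)$. It may depend on the standard deviations but not on $G$. As in a first-price auction, its revenue is
$$\mathrm{Rev}(\delta,G)=E\sum_i\delta_i(X)\mu_i .$$
Let $\delta^0$ select the largest estimate. Call $\delta$ *safe* if $\mathrm{Rev}(\delta,G)\ge \mathrm{Rev}(\delta^0,G)$ for every $G$.

If the standard deviations are not all equal, no fixed coefficient $c\neq0$ is safe. To see this, let $G$ be centered normal with large standard deviation $s$. The penalty changes the winner with probability of order $1/s$, and it lowers the expected winning estimate by order $1/s$. Posterior means differ from estimates by $O(|X_i|/s^2)$, which recovers only $O(1/s^2)$.

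**Theorem 3.1.** *Consider the model above.*

*(a) Suppose $n\ge5$ and $\sigma_1,\ldots,\sigma_n$ take at least three distinct values. There are a constant $\gamma>0$ and a randomized choice of $c\in\{-1,0,1\}$ based on $X$, neither depending on $G$, such that the rule $\delta$ maximizing $X_i-c\sigma_i$ satisfies*
$$\mathrm{Rev}(\delta,G)-\mathrm{Rev}(\delta^0,G)\ \ge\ \gamma\iint\frac{(a-b)^2e^{-(a-b)^2/2}}{(1+|a|)^{1/4}}\,G([a-1,a+1])^{n-2}\,dG(a)\,dG(b)$$
*for every $G$. The right side is positive unless $G$ is a point mass.*

*(b) Suppose $n\le4$, or $\sigma_1,\ldots,\sigma_n$ take at most two distinct values. Then every safe rule equals $\delta^0$ almost everywhere.*

For example, standard deviations proportional to $(1,2,3,3,3)$ admit a safe correction. Those proportional to $(1,2,3,4)$ or $(1,1,3,3,3)$ do not.

Appendix A proves part (a), and Appendices B and C prove part (b). Here is an informal guide based on the first example.

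The rule acts only when two offers are nearly tied and the other three are well below them. Those three serve as *witnesses* that carry information about $G$. Favoring the more accurate offer gains revenue, to first order, wherever the probability of doing so increases with the level of the tie. A second-order loss prevents that probability from increasing everywhere. We therefore combine three corrections.

The first gains on ties far above the witnesses, at a cost on ties near them. The second pays that cost unless $G$ has comparable masses at separated points. It needs three levels of accuracy: its losses on offers 1 and 3 are covered by gains on offers 2 and 3, which tie more often when their values are far apart. The third pays what remains. It uses two witnesses to estimate where reversing a tie is valuable, and it uses the last witness to anchor a running average of those estimates.

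For four offers, we test a rule against a wide uniform distribution and against isolated atoms that imitate it. Two witnesses can tell these apart only when they are close together. At width $R$, the atoms need a spacing of only about $\sqrt{\log R}$. The resulting information is just too weak to support a correction, because $\sum 1/k$ diverges.

## 4. Corrections in search advertising

Suppose the offers are ranked into slots with weights $\alpha_1>\alpha_2\ge\cdots\ge\alpha_n\ge0$. Let revenue be the weighted sum of the actual values.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1(a), one randomized ranking rule earns strictly more than ranking by estimates, for every nondegenerate $G$.*

**Proof.** The rule in Appendix A always selects one of the two largest estimates. Exchange the first two slots whenever it selects the second largest. The gain is $\alpha_1-\alpha_2$ times the gain in Theorem 3.1(a). ∎

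## 5. Conclusion

With normal errors of known positive variances, selecting the largest estimate can be improved for all i.i.d. value distributions at once exactly when there are five or more offers and three or more levels of accuracy.

The constant $\gamma$ from our proof is very small, and we do not claim that the rule is ready for practical use. It would be useful to know how much a safe rule can gain. Other open questions concern second-price revenue, offers whose values are known exactly, non-normal errors, and the threshold for the number of offers when there are several slots.

## Appendix A. Proof of Theorem 3.1(a)

Constants $C$, and those implied by $\lesssim$ and $\gtrsim$, depend only on $\sigma_1,\ldots,\sigma_n$ unless indicated. No constant or $o(1)$ term depends on $G$. Let $\varphi_s$ be the centered normal density with standard deviation $s$. Label the offers so that $\sigma_1<\sigma_2<\sigma_3=1$.

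### A.1. Switches

Fix $i\in\{1,2\}$. The $r=n-2$ offers other than $i$ and $3$ are the witnesses. Put
$$V=1+\sigma_i^2,\qquad \tau^2=\frac{\sigma_i^2}{V},\qquad Z=\frac{X_i+\sigma_i^2X_3}{V},\qquad \Lambda=\frac{2(X_3-X_i)}{1-\sigma_i^2}.$$
Then $1/V=1-\tau^2$ and $\tau^2<1/2$. Given the values, $Z$ has variance $\tau^2$ and is independent of $\Lambda$.

For $a>b$, write $d=a-b$, $h=(a+b)/2$, and $I=[b+\tau^2d,\ a-\tau^2d]$. Define
$$\kappa_\lambda(x)=d\,\varphi_{\sqrt V}(d)\int_Ie^{-\lambda(t-h)}\varphi_\tau(x-t)\,dt,\qquad \kappa=\kappa_0,$$
$$\langle f\rangle=\iint_{a>b}\int_{\mathbb R} f\,dx\,dG(a)\,dG(b).$$
Note that $e^{-|\lambda|d}\kappa\le\kappa_\lambda\le e^{|\lambda|d}\kappa$.

A *switch* has a sign $\varsigma=\pm1$, a width $s\in(0,1]$, and a bounded statistic $\xi(x)\ge0$. The statistic depends on $x$ and the witness estimates, and it vanishes unless all those estimates are below $x-2$. Its mean $\pi(x)=E\xi(x)$ will always be Lipschitz. The *size* of the switch is $\sup\xi/s$. The switch sets $c=\varsigma$ with probability
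$$\gamma_0\,\frac{2}{1-\sigma_i^2}\,e^{(X_3-X_i)^2/2V}\,\frac{\xi(Z)}{s}\,1\{0<\varsigma\Lambda<s\}.$$

A *family* is a countable collection of switches, for either value of $i$, whose sizes have a finite sum. For small $\gamma_0>0$ the probabilities sum to at most one. A family thus defines a rule, with $c=0$ receiving the remaining probability.

When a switch acts, $|X_3-X_i|<\min(1-\sigma_i,1/2)$, and every witness is more than $3/2$ below both $X_i$ and $X_3$. So $c=1$ changes the winner from $3$ to $i$, and $c=-1$ does the reverse.

At $\Lambda=\lambda$, multiply the density of $(Z,X_3-X_i)$ by $(\mu_i-\mu_3)e^{(X_3-X_i)^2/2V}$, and sum over the two assignments of $a,b$ to $\mu_i,\mu_3$. The result is
$$d\,\varphi_{\sqrt V}(d)\Big[e^{-\lambda(t-h)}\varphi_\tau(x-t)\Big]_{t=b+\tau^2d}^{t=a-\tau^2d}=-\kappa_\lambda'(x)-\lambda\kappa_\lambda(x).$$
Integration by parts shows that the switch increases revenue by $\gamma_0$ times its *value*
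$$\frac1s\int_0^s\big\langle(\varsigma\pi'-\lambda\pi)\,\kappa_{\varsigma\lambda}\big\rangle\,d\lambda. \tag{1}$$
Each value is bounded in absolute value by a constant times the size. So values add over a family, and families can be combined with any positive coefficients.

### A.2. Three propositions

Let $\rho(y)=(1+|y|)^{-1/4}$. Then
$$\rho(y)\le(1+|x-y|)^{1/4}\rho(x),\qquad \int_y^x\rho^2\lesssim(x-y)\rho(x)^2\quad(y<x). \tag{2}$$
For the second bound, $\rho$ is comparable to $\rho(x)$ on $[y,x]$ if $x-y\le(1+|x|)/2$. Otherwise use $\int_y^x\rho^2\le4\sqrt{x-y}$.

For a witness $l$, let
$$P_l(z)=E\big[e^{X_l-z};\,X_l<z-2\big].$$
Write $r=j+2m$ with $j\in\{0,1\}$. Since $n\ge5$, either $j=1$ and $m\ge1$, or $j=0$ and $m\ge2$. Divide the witnesses into $m$ pairs and $j$ unpaired offers. Let $q_1,\ldots,q_m$ be the products of the $P_l$ over the pairs. Let $q_0=\rho P_l$ if $l$ is unpaired, and let $q_0=\rho$ if $j=0$. Put $Q=q_0q_1\cdots q_m$.

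For $L=1,2,4,\ldots$, let $w_L=(1+\log_2L)^{-2}$ and
$$H_L(x)=L^{-m-1}\int_{-\infty}^xe^{-(x-y)/L}q_0(y)\prod_{\iota=1}^m\Big(\int_y^xq_\iota\Big)dy,$$
$$J_L(x)=LH_L'(x)+H_L(x)=L^{-m}\int_{-\infty}^xe^{-(x-y)/L}q_0(y)\sum_{\iota=1}^m q_\iota(x)\prod_{\iota'\ne\iota}\Big(\int_y^xq_{\iota'}\Big)dy.$$

Removing the expectation from each $P_l$ gives statistics with means $Q$, $LH_L$, and $J_L$. The last two are $O(1/L)$. Indeed, each witness factor is at most one and has integral at most one in $z$. This gives $O(L^{-m})$ when $j=1$ and $O(L^{3/4-m})$ when $j=0$.

For integers $k$, let $p_k=G([k,k+1))$ and $D=\max(|a-k|,|b-k|)$. Define
$$[[f]]=\iint_{a>b}\sum_k\rho(k)\,p_k^r\,f(a,b,k)\,dG(a)\,dG(b).$$
We will fix a small $\varepsilon\in(0,1/2]$ and then a large $R_0$, both depending only on the standard deviations. Set
$$\mathcal N_i=\sum_Lw_L\big\langle\kappa\,\big[e^{-\varepsilon d/L}H_L(x-1)+e^{-\varepsilon d}J_L(x)\big]\big\rangle,\qquad \mathcal N=\mathcal N_1+\mathcal N_2,$$
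$$\mathcal L=[[d^2\,1\{D\le R_0\}]],\qquad \mathcal S_R=\sum_{2\le|u-v|\le R}\rho(u)\min(p_u,p_v)^n.$$
All these quantities are finite. In the following propositions, the families do not depend on $G$ and the bounds hold for every $G$.

**Proposition A.1.** *Some family has value at least $\mathcal N/2-C_1\mathcal L$, for a constant $C_1>0$.*

**Proposition A.2.** *For each $\eta>0$ there are $R$, $C_2>0$, and a family with value at least $\mathcal L-\eta\mathcal N-C_2\mathcal S_R$.*

**Proposition A.3.** *For each $R$ and $\eta>0$, some family has value at least $\mathcal S_R-\eta\mathcal N$.*

**Proof of Theorem 3.1(a).** Take the first family. Add $C_1$ times the second, with $\eta=1/(8C_1)$. Add $C_2$ times the third, with $\eta=1/(8C_2)$. The total value is at least $\mathcal N/4$. By (7) and (9) below, $\mathcal N$ is at least a constant times the integral in the theorem. ∎

### A.3. Estimates for the witnesses

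Write $P_l(z)=\int\psi_l(a-z)\,dG(a)$, where $\psi_l(t)=\int_{y<-2}e^y\varphi_{\sigma_l}(y-t)\,dy$. This formula gives
$$\psi_l(t)\lesssim e^{-|t|},\qquad \psi_l(t)\le e^{-t_+^2/2},\qquad \psi_l(t)\gtrsim e^{\min(t,0)-Ct_+^2}, \tag{3}$$
$$\psi_l(t+M)\le e^{-Mt-M^2/2}\,\psi_l(t)\qquad(t,M\ge0). \tag{4}$$

Let $T(z)=\int_{a\le z}e^{a-z}dG(a)$, so that $T\lesssim P_l$. Define $H_L^T$ and $J_L^T$ by replacing every $P_l$ with $T$. Moving the argument left by $t\ge0$ multiplies each of $P_l,T,\rho$ by at most $e^t$. It therefore multiplies each of $H_L,J_L,H_L^T,J_L^T$ by at most $e^{nt}$. We call these the *shift bounds*. They also give $Q(x-1)\lesssim J_1(x)$.

**Lemma A.4.** *Let $0\le\tilde\rho\le2\rho$ and $0<\theta\le1$. Writing $t=(x-y)/L$, suppose that*
$$L^{-1}\int_y^x\tilde\rho^2\lesssim\theta^2(1+t)\rho(x)^2\quad\text{for all }y<x. \tag{5}$$
*Then $L^{-1}\int_{-\infty}^xe^{-t}\tilde\rho(y)\,dy\lesssim\theta\rho(x)$. Moreover, $B_L(x)=L^{-1}\int_{-\infty}^xe^{-t}\tilde\rho(y)T(y)^j\,dy$ satisfies*
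$$B_L(x)z^{2m}\le\theta^{1/2}\big[\eta H_L^T(x)+C\eta^{-1}\rho(x)z^r\big]\qquad(z\ge0,\ 0<\eta\le1).$$

**Proof.** Cauchy–Schwarz gives $L^{-1}\int_y^x\tilde\rho\lesssim\theta(1+t)\rho(x)$. Integration by parts gives the first claim, which settles the case $j=0$.

For $j=1$, let $F(t)=L^{-1}\int_{x-tL}^x\tilde\rho T$. Then $B_L=\int_0^\infty e^{-t}F\,dt$ and
$$F(t)^2\lesssim\theta^2(1+t)\rho(x)^2\,L^{-1}\int_{x-tL}^xT^2.$$
Integration by parts and Hölder's inequality give
$$(\theta\rho(x))^{2m}H_L^T\gtrsim\int_0^\infty \frac{e^{-t}F^{2m}}{(1+t)^m}\,dF\ge\frac1r\int_0^\infty\frac{e^{-t}F^r}{(1+t)^m}\,dt\gtrsim B_L^r.$$
So $B_Lz^{2m}\lesssim\theta^{1/2}(H_L^T)^{1/r}(\rho(x) z^r)^{2m/r}$. Apply Young's inequality. ∎

**Lemma A.5.** *For $0<\eta\le1/2$, with $R=C\log(1/\eta)$, we have, uniformly in $L$ and $x$,*
$$J_L(x-1)\le\eta\,[J_L(x)+H_L(x-1)]+\eta^{-C}\sum_{k\le x+R}e^{-|x-k|}\rho(k)p_k^r.$$

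**Proof.** In $J_L^T$, apply Young's inequality to $T(x)^2(L^{-1}\int_y^xT^2)^{m-1}$. Then apply Lemma A.4 with $\tilde\rho=\rho$, $\theta=1$, and $z=T(x)$. For $0<\eta'\le1$ this gives
$$J_L^T\le\eta'H_L^T+C\eta'^{-C}\rho T^r. \tag{6}$$

Split $P_l(z-1)$ according to whether $a>z+R$. By (3) and (4), the two parts are at most $e^{-R}P_l(z)$ and $Ce^RT(z+R)$. Their sum is at most $eP_l(z)$. Multiplying over the witnesses and integrating gives
$$J_L(x-1)\lesssim e^{-R}J_L(x)+e^{nR}J_L^T(x+R).$$
Since $(H_L^T)'\le J_L^T$, the shift bounds give
$$H_L^T(x+R)\lesssim H_L(x-1)+e^{(n+1)R}J_L^T(x+R).$$
Use (6) at $x+R$, with $\eta'$ a small constant times $e^{-(n+1)R}$, and absorb the resulting multiple of $J_L^T(x+R)$. We obtain
$$J_L(x-1)\lesssim e^{-R}[J_L(x)+H_L(x-1)]+e^{CR}\rho(x+R)T(x+R)^r.$$
Hölder's inequality gives $T(z)^r\lesssim\sum_{k\le z}e^{-2(z-k)}p_k^r$. Now use (2). ∎

We next bound $\mathcal N_i$ from below. In $H_2(x-1)$, keep only the terms in which all witness values lie in one cell $[k,k+1)$. With $x_0=\min(x,k)$, restrict $y$ to $[x_0-3,x_0-2]$ and the inner integrals to $[x_0-2,x_0-1]$. By (2) and (3),
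$$[[g_i]]\lesssim\mathcal N_i,\qquad g_i(a,b,k)=e^{-\varepsilon d}\int\kappa(x)\,\vartheta(x-k)\,dx. \tag{7}$$
Here $\vartheta(t)=e^{-t/2}$ for $t\ge0$ and $\vartheta(t)=e^{-K_1t^2}$ for $t<0$, with $K_1$ a large constant.

The integral $\int\varphi_\tau(x-t)\vartheta(x-k)\,dx$ is $\gtrsim e^{-(t-k)/2}$ when $t\ge k$. By Gaussian convolution, it is always $\gtrsim\exp(-(k-t)^2/(2\tau^2+1/K_1))$. Restrict $t$ to the top part of $I$, of length $\min(|I|,1)$. For a constant $\nu\in(0,1)$ this gives
$$g_i\gtrsim d^2\exp\Big(-\frac{d^2}{2V}-(1-\nu)\frac{(k-a+\tau^2d)_+^2}{2\tau^2}-CD\Big). \tag{8}$$
None of these constants depends on $\varepsilon$.

If $k$ is within $4$ of $a$ or $b$, the exponent in (8) is at least $-(1-\nu\tau^2)d^2/2-C(1+d)$. Put $\beta=1-\nu\tau^2/2\in(3/4,1)$. Then (7) and (8) imply
$$g_i\gtrsim d^2e^{-\beta d^2/2}\qquad\text{if }\min(|k-a|,|k-b|)\le4, \tag{9}$$
$$\sum_{|u-k|\ge2}\rho(k)\,p_u\,p_k^{r+1}\,e^{-\beta(|u-k|-1)^2/2}\lesssim\mathcal N_i, \tag{10}$$
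$$\sum_{k\le v\le u-2}\rho(k)\,p_u\,p_v\,p_k^r\,e^{-(u-v)^2/2V-C(u-k)}\lesssim\mathcal N_i. \tag{11}$$
They also imply $\mathcal L\lesssim\mathcal N_i$ once $R_0$ is fixed.

**Lemma A.6.** *Fix $K\ge2$ and let*
$$f(a,b,k)=e^{K\varepsilon d}\int_{x\ge k-K(1+\varepsilon d)}\kappa(x)e^{-|x-k|}\,dx.$$
*If $\varepsilon$ is small enough, then $[[f\,1\{D>R\}]]\le o(1)\,\mathcal N_i$ as $R\to\infty$.*

**Proof.** Let $c_0=\tau^2/(2+\tau^2)$. Choose $\varepsilon_0\in(0,c_0)$ with $(1-\varepsilon_0/c_0)^2\ge1-\nu/2$, and require $\varepsilon\le\varepsilon_0/(8K+8)$.

Since $d\le2D$, the part of $f$ with $x-k>\varepsilon_0D$ is at most $e^{-\varepsilon_0D/4}g_i$. For large $D$, the remaining part has $|x-k|\le\varepsilon_0D$. It is at most a constant times
$$d^2\exp\Big(-\frac{d^2}{2V}-\frac{(\operatorname{dist}(k,I)-\varepsilon_0D)_+^2}{2\tau^2}+CD\Big).$$
If $\operatorname{dist}(k,I)\ge\tau^2d/2$, then $\operatorname{dist}(k,I)\ge c_0D$. By (8), the last display is then $\lesssim e^{CD-D^2/C}g_i$.

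Otherwise $b+\tau^2d/2<k<a-\tau^2d/2$ and $d\ge D>R$. Let $u$ and $v$ be the cells containing $a$ and $b$. For large $R$, we have $v+2\le k\le u-2$ and $k-v\gtrsim u-v$. These cells contribute at most a constant times
$$\rho(k)\,p_u\,p_v\,p_k^r\,e^{-(u-v)^2/2V+C(u-v)}.$$
Now $p_vp_k^r\le p_k^{r+1}+p_kp_v^r$ and $(u-v)^2-(u-k)^2\gtrsim(u-v)^2$. So the contribution is at most $Ce^{-(u-v)^2/C}$ times two terms of (11), each with middle cell $k$. Sum over $u-v>R-1$. ∎

Apply Lemma A.5 with $\eta=e^{-(3n+1)\varepsilon d}/20$. Multiply by $w_L\kappa e^{3n\varepsilon d}$, integrate, and sum. The result is at most $\mathcal N_i/20+C[[f]]$, for some $K\ge2$ independent of $\varepsilon$.

Fix $\varepsilon$ so small that, for both values of $i$, Lemma A.6 applies, $2\varepsilon<\tau^2$, and $(1-2\varepsilon/\tau^2)^2>1-\nu$. Since $f\lesssim d^2$, we can then fix $R_0$ so that
$$\sum_Lw_L\big\langle\kappa\,e^{3n\varepsilon d}J_L(x-1)\big\rangle\le\frac{\mathcal N_i}{10}+C\mathcal L\lesssim\mathcal N_i. \tag{12}$$

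### A.4. Proof of Proposition A.1

For each $i$ and $L$, use two switches of width $\varepsilon/L$. Their signs and means are
$$\varsigma=-1,\quad\pi(x)=2w_LLH_L(x-1);\qquad\qquad\varsigma=1,\quad\pi(x)=w_L\int_{x-1}^xe^{x-z}J_L(z)\,dz.$$
The sizes are $O(w_L/\varepsilon)$, so they are summable. For $0\le\lambda\le\varepsilon/L$, the two values of $\varsigma\pi'-\lambda\pi$ are at least
$$w_L[H_L(x-1)-2J_L(x-1)]\qquad\text{and}\qquad w_L[J_L(x)-eJ_L(x-1)].$$
By (1) and (12), the total value for this $i$ is at least
$$\mathcal N_i-5\sum_Lw_L\langle\kappa e^{\varepsilon d}J_L(x-1)\rangle\ge\mathcal N_i/2-C\mathcal L.$$
Add the two values of $i$. ∎

### A.5. Proof of Proposition A.2

Take $i=1$ and a large $M\ge2$. Use one positive switch of width $\varepsilon/M$ with
$$\pi(x)=\int_{x-M}^xe^{(x-z)/M}Q(z)\,dz.$$
By (1), its value is at least
$$\langle\kappa e^{-\varepsilon d}Q(x)\rangle-e\langle\kappa e^{\varepsilon d}Q(x-M)\rangle.$$
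By (3), the first term is $\gtrsim\mathcal L$, independently of $M$. It suffices to show that, for any $\eta>0$, a suitable $M$ makes the second term at most $\eta\mathcal N+C(\eta)\mathcal S_R$ for some $R$.

Split each $P_l(x-M)$ at witness value $x+2\varepsilon d$. By (4), the upper part is at most $e^{-2\varepsilon d-(M-1)^2/2}P_l(x-1)$. Use the shift bounds in the products containing an upper part. Use (2), (3), and Hölder's inequality in the product of the lower parts. This gives
$$Q(x-M)\lesssim e^{nM-(M-1)^2/2}e^{-2\varepsilon d}J_1(x)+\sum_{k\le x+2\varepsilon d}e^{-|x-M-k|}\rho(k)p_k^r.$$
The first part contributes $o(1)\mathcal N_1$ as $M\to\infty$. The second contributes at most $C[[f_M]]$, where
$$f_M=e^{\varepsilon d}\int_{x\ge k-2\varepsilon d}\kappa(x)e^{-|x-M-k|}\,dx.$$
We divide the triples $(a,b,k)$ into three regions.

*Region 1: $k$ is within $4$ of $a$ or $b$.* We claim that $f_M/(g_1+g_2)\to0$ uniformly as $M\to\infty$. On bounded ranges of $d$, we have $f_M/d^2\to0$ uniformly, and (9) applies. It remains to show that the ratio tends to zero as $d\to\infty$, uniformly in $M$.

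If $|k-b|\le4$, then
$$f_M\lesssim d^2e^{\varepsilon d-d^2/(2+2\sigma_1^2)},\qquad g_2\gtrsim d^2e^{-Cd-d^2/(2+2\sigma_2^2)}.$$
The ratio tends to zero because $\sigma_1<\sigma_2$. This is the step that needs three distinct standard deviations.

If $|k-a|\le4$, then for large $d$,
$$f_M\lesssim d^2\exp\Big(\varepsilon d-\frac{d^2}{2V}-\frac{(\tau^2d-2\varepsilon d-4)^2}{2\tau^2}\Big).$$
This is $o(g_1)$, by (8) and the choice of $\varepsilon$. The claim follows. Fix $M$ so that the contributions considered so far are as small a multiple of $\mathcal N$ as required.

*Region 2: $D>R$.* Here $f_M\le e^Mf$. By Lemma A.6, a large $R$ makes this contribution as small a multiple of $\mathcal N$ as required.

*Region 3: the remaining triples.* Since $f_M$ is bounded and $p_up_v\le p_u^2+p_v^2$, these contribute at most
$$C(R)\sum_{2\le|u-k|\le R+1}\rho(k)\,p_u^2\,p_k^r.$$
For $0<\eta'<1$, considering whether $p_u/p_k$ lies in $[\eta',1/\eta']$ gives
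$$p_u^2p_k^r\le\eta'(p_up_k^{r+1}+p_kp_u^{r+1})+\eta'^{-n}\min(p_u,p_k)^n.$$
By (2) and (10), the contribution is at most $C(R)(\eta'\mathcal N+\eta'^{-n}\mathcal S_{R+1})$. Take $\eta'$ small. ∎

### A.6. Proof of Proposition A.3

Take $i=2$ and fix $\alpha\in(\beta/2,1/2)$. Define
$$\omega(x)=\iint_{a>b}\kappa(x)\,dG(a)\,dG(b),\qquad \bar\omega(x)=\iint(a-b)^2e^{-\alpha[(a-x)^2+(b-x)^2]}\,dG(a)\,dG(b).$$
We use the following lemma, which is proved in Section A.7.

**Lemma A.7.** *We have $\omega\lesssim\bar\omega$. For any two witnesses $l,l'$ and any integer $N\ge1$, there is a function $\zeta$, independent of $G$ and supported in $[-5,-4]^2$, such that $|\zeta|\le e^{CN^2}$ and*
$$|E\zeta(X_l-z,X_{l'}-z)-\omega(z)|\lesssim N^{-18}\,\bar\omega(z)\qquad\text{for all }z.$$

*The ideal correction.* For $x\ge y$, let $M_y(x)=(1+x-y)^{-1}\int_y^x\omega$. Then $\omega=(1+x-y)M_y'+M_y$, and $M_y$ vanishes at $x=y$ and at infinity. Hence
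$$\int_y^\infty\omega\,(M_y^m)'\,dx=m\int_y^\infty(1+x-y)M_y^{m-1}(M_y')^2\,dx\gtrsim M_y(y+1)^{m+1}.$$
The last step is Cauchy–Schwarz on $[y,y+1]$.

Suppose $2\le|u-v|\le R$ and $y\in[u,u+1)$. Then $q_0(y-2)\gtrsim\rho(u)p_u^j$ and $M_y(y+1)\ge p_up_v/C(R)$. Since $j+2(m+1)=n$,
$$\int q_0(y-2)\int_y^\infty\omega\,(M_y^m)'\,dx\,dy\ge\mathcal S_R/C(R). \tag{13}$$

Split the integral in
$$(1+t)^{-m}=\frac1{(m-1)!}\int_0^\infty v^{m-1}e^{-v(1+t)}dv$$
into $[1,\infty)$ for $L=1$ and $[1/L,2/L)$ for $L=2,4,\ldots$. The pieces $\chi_L(t)$ satisfy
$$0\le\chi_L(t)\lesssim L^{-m}e^{-t/L},\qquad|\chi_L'(t)|\lesssim L^{-m-1}e^{-t/L}.$$
The left side of (13) equals $\sum_L\int\omega\Phi_L'$, where
$$\Phi_L(x)=\int_{-\infty}^x\chi_L(x-y)\,q_0(y-2)\Big(\int_y^x\omega\Big)^mdy.$$
Convergence is absolute, because $\omega$ is bounded and integrable, and either $q_0$ is integrable or $m\ge2$. It suffices to find a family whose value falls short of this sum by an arbitrarily small multiple of $\mathcal N$.

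*The switches.* Let $N_0$ be a large integer, and at scale $L$ put $N=N_0+\lceil(\log_2L)^{1/3}\rceil$. Change $\Phi_L$ in two ways. Replace its $m$ copies of $\omega$ by the estimators of Lemma A.7, one from each witness pair. If $L\ge N_0$, also omit the range $|y|<L^{1/4}$. Remove the expectation from $q_0$ as before, and call the mean of the resulting statistic $\hat\Phi_L$.

Split each $\zeta$ into its positive and negative parts. This expresses the statistic as a signed sum of $2^m$ nonnegative statistics. Make each one a switch, with its sign in the sum and width
$$s=\varepsilon'\varepsilon L^{-33/32},\qquad 0<\varepsilon'\le1.$$
Each statistic is at most $C(N_0)e^{CN^2}L^{-17/16}$. For $j=0$ this follows from the bound $L^{3/4-m}$. For $j=1$ it follows because $\rho(y-2)\lesssim L^{-1/16}$ on the retained range when $L\ge N_0$. Since $e^{CN^2}\le C(N_0)L^{1/64}$, the sizes are summable.

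*The error from the widths.* For the pair with index $\iota$, we have $E|\zeta(X_l-z,X_{l'}-z)|\lesssim e^{CN^2}q_\iota(z-2)$. So the mean of each switch satisfies
$$\pi(x)/L+|\pi'(x)|\le C(N_0)L^{1/64}(H_L+J_L)(x-2).$$
Both $e^{sd}-1$ and $sLe^{sd}$ are at most $\varepsilon'L^{-1/32}e^{\varepsilon d/L}$. By (1), the total value is therefore at least
$$\sum_L\int\omega\hat\Phi_L'\ -\ C(N_0)\,\varepsilon'\sum_Lw_L\big\langle\kappa\,e^{\varepsilon d/L}(H_L+J_L)(x-2)\big\rangle. \tag{14}$$
Split $H_L(x-2)$ at $x-2-y=3\varepsilon d$. In the far part, use half of the exponential decay. In the near part, use the shift bounds to compare with $Q(x-2)\lesssim J_1(x-1)$. This gives
$$e^{\varepsilon d/L}H_L(x-2)\lesssim e^{-\varepsilon d/2L}H_{2L}(x-1)+e^{3n\varepsilon d}J_1(x-1).$$
By (12), the subtracted term in (14) is at most $C(N_0)\varepsilon'\mathcal N$. We may choose $\varepsilon'$ after $N_0$. So it remains to prove
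$$\sum_L\int\omega\,|\hat\Phi_L'-\Phi_L'|\le o(1)\,\mathcal N\qquad(N_0\to\infty). \tag{15}$$

*The error from estimation and omission.* Set
$$\tilde\rho(y)=\rho(y)\Big[N^{-18}+\frac{1\{L\ge N_0\}}{1+|y|L^{-1/4}}\Big],\qquad\theta=N^{-18}+L^{-1/8}1\{L\ge N_0\}.$$
Then $\tilde\rho(y)\le(1+|y-z|)^2\tilde\rho(z)$, and $\theta^{1/2}\le o(1)w_L$ uniformly in $L$.

Condition (5) holds at scale $L$, and hence at scale $2L$. For the first summand it follows from (2). For the second, the left side of (5) is $O(L^{-3/4})$, which suffices if $1+|x|\le4L(1+t)$. Otherwise the fraction is $O(L^{-3/4})$ throughout $[y,x]$, and (2) applies again.

Put $A=L^{-1}\int_y^x\bar\omega$ and $\tilde q=q_0\tilde\rho/\rho$. Differentiating and applying Lemma A.7 gives
$$\omega|\hat\Phi_L'-\Phi_L'|(x)\lesssim L^{-1}\int_{-\infty}^xe^{-(x-y)/L}\tilde q(y)\,\bar\omega(x)\big[A^m+\bar\omega(x)A^{m-1}\big]dy.$$
The last two factors have product $\lesssim\bar\omega(x)^{m+1}+A^{m+1}$. Hölder's inequality gives
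$$A^{m+1}\le\Big(\frac{x-y}{L}\Big)^mL^{-1}\int_y^x\bar\omega^{m+1}.$$
Changing the order of integration yields
$$\int\omega|\hat\Phi_L'-\Phi_L'|\lesssim\int\bar\omega^{m+1}E_L,\qquad E_L(x)=L^{-1}\int_{-\infty}^xe^{-(x-y)/2L}\tilde q(y)\,dy.$$

Let $p(a)$ be the mass of the cell containing $a$. The measure $dG(a)/p(a)$ gives each cell mass at most one, and $(m+1)\alpha>\beta$. Hölder's inequality therefore gives
$$\bar\omega(x)^{m+1}\lesssim\iint_{a>b} d^2\,(p(a)p(b))^m\,e^{-\beta d^2/2-2\beta(x-h)^2}\,dG(a)\,dG(b).$$

If $j=0$, Lemma A.4 gives $E_L(x)\lesssim\theta\rho(x)$. If $j=1$, then (3) gives, for the unpaired witness and $y\le x$,
$$P_l(y)\lesssim\sum_{k\le h}e^{-|k-y|}p_k+e^{(x-h)^2}Y,\qquad Y=\sum_{k>h}e^{-(k-h)^2/3}p_k.$$
Here we used $(k-x)_+^2/2+(x-h)^2\ge(k-h)^2/3$ for $k>h$. Since $T\gtrsim p_k$ on $[k+1,k+2]$, it follows that
$$E_L(x)\lesssim e^{|x-h|}B_{2L}(h+2)+\theta\rho(x)e^{(x-h)^2}Y.$$

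In either case, integrate over $x$ using $2\beta>3/2$. Then apply Lemma A.4 with $z^2=p(a)p(b)$, followed by Young's inequality. We get
$$\int\bar\omega^{m+1}E_L\lesssim\theta^{1/2}\iint_{a>b}d^2e^{-\beta d^2/2}\Big[H_{2L}(h+2)+\rho(h)\big(p(a)^r+p(b)^r+Y^r\big)\Big]dG(a)\,dG(b).$$
Because $\theta^{1/2}\le o(1)w_L$, it suffices to show that the $w_L$-weighted sum of these double integrals is $\lesssim\mathcal N$.

For the $H_{2L}$ term, note that $H_{2L}(h+2)\lesssim H_{2L}(x-1)$ on $[h+3,h+4]$. Since $\beta>1/V$, we also have
$$d^2e^{-\beta d^2/2}\lesssim e^{-\varepsilon d}\int_{h+3}^{h+4}\kappa.$$
So this term is covered by the definition of $\mathcal N_2$. The terms $p(a)^r$ and $p(b)^r$ are covered by (7) and (9).

Finally, $Y^r\lesssim\sum_{k>h}e^{-3(k-h)^2/4}p_k^r$, because $r\ge3$. Terms with $|k-a|\le4$ are covered by (9). Terms with $p_k\le p(b)$ sum to $O(p(b)^r)$. In each remaining term, the cell containing $b$ has mass below $p_k$. Also $(k-a)^2\le(k-h)^2+d^2/4$, so
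$$\frac{\beta d^2}2+\frac{3(k-h)^2}4\ge\frac{\beta(k-a)^2}2+\frac{d^2}4+\frac{(k-h)^2}4.$$
Integrating over $b$ leaves at most $C\rho(k)p_k^{r+1}e^{-\beta(k-a)^2/2}$, which is covered by (10). This proves (15). ∎

### A.7. Proof of Lemma A.7

We can write $\omega(x)=\iint(a-b)^2\Psi(a-x,b-x)\,dG(a)\,dG(b)$, where $\Psi(a,b)$ is a constant times
$$\int_{-1}^1\exp\Big(-\frac{(a-b)^2}{2V}-\frac{[h+t(1-2\tau^2)(a-b)/2]^2}{2\tau^2}\Big)dt.$$
The exponent is at most $-(a^2+b^2)/2$. To check this, assume $a\ge b$ by symmetry. If $0\notin I$, the exponent is largest at $t=\pm1$, where it equals $-(a^2/\sigma_i^2+b^2)/2$ or $-(b^2/\sigma_i^2+a^2)/2$. If $0\in I$, then
$$a^2+b^2=2h^2+d^2/2\le(1+\sigma_i^4)d^2/V^2\le d^2/V.$$
This proves $\omega\lesssim\bar\omega$.

By translation, it suffices to construct the estimator for $z=4$, as a function of $(X_l,X_{l'})$ supported in $[-1,0]^2$. Fix $\alpha'\in(\alpha,1/2)$. By the bound on the exponent, $\Psi(a-4,b-4)e^{\alpha'(a^2+b^2)}$ is a Schwartz function.

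The Hermite coefficients of a Schwartz function decay faster than every power (Reed and Simon, 1980, appendix to Section V.3), and normalized Hermite functions are uniformly bounded. Expand in Hermite functions with Gaussian factors $e^{-(1/(2\sigma_l^2)-\alpha')a^2}$ and $e^{-(1/(2\sigma_{l'}^2)-\alpha')b^2}$. Truncation gives a polynomial $F_0$, of degree at most $N$ in each variable and with coefficients bounded by $e^{CN^2}$, such that
$$\Big|\Psi(a-4,b-4)-F_0(a,b)e^{-a^2/2\sigma_l^2-b^2/2\sigma_{l'}^2}\Big|\lesssim N^{-18}e^{-\alpha'(a^2+b^2)}.$$

Let $F=(a-b)^2F_0$. Let $\phi$ be the convolution of $N+4$ uniform densities on $[-N^{-18}/(N+4),0]$. It is supported in $[-N^{-18},0]$, and its derivatives through order $N+2$ are bounded by $e^{CN^2}$. Use the function
$$\frac{F(-\sigma_l^2\partial_y,-\sigma_{l'}^2\partial_{y'})\,[\phi(y)\phi(y')]}{\varphi_{\sigma_l}(y)\,\varphi_{\sigma_{l'}}(y')}.$$
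It is bounded by $e^{CN^2}$. By integration by parts, its mean at witness values $a,b$ is
$$F(a,b)\,e^{-a^2/2\sigma_l^2-b^2/2\sigma_{l'}^2}\iint\phi(y)\phi(y')\,e^{ay/\sigma_l^2+by'/\sigma_{l'}^2}\,dy\,dy'.$$
The double integral is $1+O(N^{-18}e^{C(|a|+|b|)})$. So this mean differs from $(a-b)^2\Psi(a-4,b-4)$ by at most
$$CN^{-18}(a-b)^2e^{-\alpha[(a-4)^2+(b-4)^2]}.$$
Integrate over $a$ and $b$. ∎

## Appendix B. Proof of Theorem 3.1(b) for at most four offers

Notation in this appendix is independent of Appendix A. The case $n\le2$ is covered by Appendix C. We give the proof for $n=4$. For $n=3$, delete the fourth coordinate and set $W=0$ below; the same bounds hold.

Let $\delta$ be safe, and let $i^*$ index the largest estimate. The gain at fixed values is
$$\Gamma(\mu)=\sum_{i\ne j}E_\mu\big[(\mu_j-\mu_i)\delta_j(X);\,i^*=i\big].$$
Each summand is at most $(\mu_j-\mu_i)_+e^{-(\mu_j-\mu_i)^2/4}$. By homogeneity, $\int\Gamma\,dG^{\otimes4}\ge0$ for every finite positive measure $G$ with finite first moment. Define
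$$\mathcal E(R)=\int_{[-R,R]^4}\Big(\max_ix_i-\sum_j\delta_j(x)x_j\Big)dx.$$
We must show that $\mathcal E\equiv0$.

**Lemma B.1.** *With $\Delta=\mathcal E(5R)-\mathcal E(R)$, as $R\to\infty$,*
$$\mathcal E(R)\le C\sqrt{\Delta\log R}+C\Delta/R+o(1).$$

Assume the lemma, and suppose $\mathcal E\not\equiv0$. Put $\mathcal E_k=\mathcal E(5^k)$. For large $k$ the $o(1)$ term can be absorbed, giving
$$\mathcal E_{k+1}-\mathcal E_k\ge c_0\,\mathcal E_k\min(\mathcal E_k/k,\,5^k)$$
for some $c_0>0$.

Suppose $\mathcal E_k\ge5^6k/c_0$ for some large $k$. Then $\mathcal E_{k+1}\ge5^6\mathcal E_k$, and the same holds at every later index. This contradicts the trivial bound $\mathcal E(R)\le CR^5$. So $\mathcal E_k=O(k)$, and for large $k$,
$$\frac1{\mathcal E_k}-\frac1{\mathcal E_{k+1}}\ge\frac1{k/c_0+\mathcal E_k}\ge\frac1{Ck}.$$
The left sides have a finite sum and the right sides do not. Hence $\mathcal E\equiv0$, and $\delta=\delta^0$ almost everywhere. ∎

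**Proof of Lemma B.1.** Put $D=\sqrt{1000\log R}$ and $T=R^{10}$. Call a term *negligible* if its total contribution is $o(1)$.

*The test measures.* Let $L$ be uniform on $[2R,3R]$. Let $U$ be Lebesgue measure on $[-L,L]$, and let $H$ have density $e^{-(a-L-D)/T}$ on $a>L+D$.

Independently, take a Poisson process of intensity $1/D$, and delete every point that has another point within distance $D$. Let $\nu$ put mass $e^2D$ at each surviving point in $[-L,L]$. One point survives with probability $e^{-2}$. Two points at distance $t>D$ both survive with probability $e^{-\min(2+t/D,\,4)}$. So, given $L$, we have $E\nu=U$ and
$$E[\nu\otimes\nu]=U\otimes U+W.$$
The signed measure $W$ is supported in $[-L,L]^2$. It has mass $e^2D$ per unit of the first coordinate on the diagonal. Off the diagonal, it has a density bounded by $2\cdot1\{|a-b|\le2D\}$ in absolute value.

Let $\pi^0=E[U^{\otimes4}]$. Let $\pi^{ij}$ be the expectation of the product measure with $H$ in coordinates $i,j$ and $\nu$ in the others.

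Apply safety to $\nu+pH$ with $p=R^{-50}$, and expand in $p$. In terms with at most one factor $H$, any two values are equal or at least $D$ apart. There $\Gamma\le Ce^{-D^2/5}=CR^{-200}$. In terms with at least three factors $H$, use $\Gamma\le C$. Both measures have mass $O(T)$. Dividing by $p^2$ and taking expectations gives
$$\sum_{i<j}\int\Gamma\,d\pi^{ij}\ge-CT^4(R^{-200}p^{-2}+p)=-o(1).$$
Safety also gives $\int\Gamma\,d\pi^0\ge0$.

Under $\pi^{ij}$, the values in any pair other than $\{i,j\}$ are equal or at least $D$ apart. So the corresponding summands of $\Gamma$ have negligible positive parts. It follows that
$$-o(1)\le\sum_{i\ne j}\int1\{i^*=i\}\,\delta_j(x)\,g_{ij}(x)\,dx, \tag{16}$$
where
$$g_{ij}(x)=\int(\mu_j-\mu_i)\prod_l\varphi_{\sigma_l}(x_l-\mu_l)\,d(\pi^0+\pi^{ij})(\mu).$$

On $[-R,R]^4$, Gaussian tail bounds give $g_{ij}=x_j-x_i+O(R^{-100})$. This box contributes $-\mathcal E(R)+o(1)$ to (16). It remains to bound the contribution from outside the box. We take $(i,j)=(1,2)$ and write $s=x_1-x_2\ge0$.

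*Reduction to the edges.* If $\mu_2-\mu_1=d>0$, then $s>D$ has probability at most $e^{-(D+d)^2/4}$. So the positive contribution from $s>D$ is negligible. Assume $0\le s\le D$.

Write $U_l$ and $H_l$ for the convolutions of $U$ and $H$ with $\varphi_{\sigma_l}$, evaluated at $x_l$. Define $W_{34}$ in the same way. The convolution of $\pi^0+\pi^{12}$ with the noise is $m=m^0+m^1$, where
$$m^0=E[U_1U_2U_3U_4],\qquad m^1=E[H_1H_2(U_3U_4+W_{34})]\ge0.$$
Differentiating the normal density gives
$$g_{12}=-sm+\mathcal Dm,\qquad\mathcal D=\sigma_2^2\partial_2-\sigma_1^2\partial_1.$$
Since $H_l'=\varphi_{\sigma_l}(x_l-L-D)-H_l/T$, we have
$$g_{12}\le(1/T-s)_+\,m^1+F+F^W,$$
where
$$F=E\big[(\mathcal D(U_1U_2)+K)\,U_3U_4\big],\qquad F^W=E[K\,W_{34}],$$
$$K=\sigma_2^2H_1\,\varphi_{\sigma_2}(x_2-L-D)-\sigma_1^2H_2\,\varphi_{\sigma_1}(x_1-L-D).$$
The term $(1/T-s)_+m^1$ has integral $O(R^2/T)$, because $H_2\le1$ and $\int H_1=T$. Outside $[-5R,5R]^4$, both $F$ and $F^W$ are negligible by Gaussian decay.

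*Bounds inside the larger box.* Averaging a normal density over $L$ gives
$$|F|\le C/R,\qquad|F^W|\le C\,w(x_3-x_4)/R.$$
Here $w$ is the convolution of the density of the error in $X_3-X_4$ with the sum of a mass $e^2D$ at zero and the density $2\cdot1_{[-2D,2D]}$. In particular, $\int w^2\le CD^2$.

Call $(x_1,x_3,x_4)$ *exceptional* if $|x_1|$ is within $4D$ of one of $2R$, $3R$, $|x_3|$, $|x_4|$. The exceptional part of $[-5R,5R]^3$ has volume $O(DR^2)$.

Up to negligible terms, only values of $L$ with $|L-|x_1||\le3D$ contribute to $F$. So at nonexceptional points $F$ is negligible unless
$$2R+4D<|x_1|<3R-4D\qquad\text{and}\qquad|x_3|,|x_4|<|x_1|-4D.$$
In that case $x_1>0$, because $x_3\le x_1$. We may then replace $U_3U_4$ by one, ignore the left edge of $U$, replace the density of $H$ by $1\{a>L+D\}$, and integrate $L$ over the whole line. The resulting error in $F$ is $O(1/T)$, which is negligible.

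Let $P$ be the standard normal distribution function at $s/\sqrt{\sigma_1^2+\sigma_2^2}$. After these replacements, the integrals of $\mathcal D(U_1U_2)$ and $K$ over $L$ are
$$\sigma_1^2P-\sigma_2^2(1-P)\qquad\text{and}\qquad\sigma_2^2P-\sigma_1^2(1-P).$$
Their sum is $(\sigma_1^2+\sigma_2^2)(2P-1)\le Cs$. Thus, up to negligible terms,
$$F+F^W\le Cs/R+f(x_1,x_3,x_4),\qquad f=\frac CR\big(1_{\text{exceptional}}+w(x_3-x_4)\big).$$
The integral of $f^2$ over $[-5R,5R]^3$ is $O(D^2)$.

Between the two boxes, the term $Cs/R$ contributes at most $C\Delta/R$ to (16). Any function $0\le\chi\le1$ satisfies $(\int_0^\infty\chi\,ds)^2\le2\int_0^\infty s\chi\,ds$. Apply this to $1\{i^*=1\}\delta_2$ restricted to the region between the boxes, and then use Cauchy–Schwarz in $(x_1,x_3,x_4)$. The term $f$ contributes at most $CD\sqrt\Delta$. Summing over pairs in (16) proves the lemma. ∎

## Appendix C. Proof of Theorem 3.1(b) for at most two levels of accuracy

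Suppose every $\sigma_i$ is $\sigma$ or $\sigma'$, with $\sigma\le\sigma'$. Put $V=\sigma^2+\sigma'^2$ and $\tau^2=\sigma^2\sigma'^2/V$. Let $\varphi$ be the density of $X$ when all values are zero, and let
$$\ell_i(a)=\exp\big(ax_i/\sigma_i^2-a^2/2\sigma_i^2\big).$$

Let $\delta$ be safe, and let $G$ put mass $p$ at $a$ and mass $1-p$ at zero. The gain is a nonnegative polynomial in $p\in[0,1]$ that vanishes at $p=0$. Its derivative there gives
$$a\int\varphi\sum_i(\delta_i-\delta_i^0)\,\ell_i(a)\,dx\ge0. \tag{17}$$

For $0<\beta<1$ and $M>1$, define
$$S_i^M=\int_{1/M\le|a|\le M}a^{-1}e^{a^2/2V-\beta a^2/2}\,\ell_i(a)\,da.$$
This is an increasing function of $x_i$, and offers with equal standard deviations have the same function. Integrate (17) against $a^{-2}e^{a^2/2V-\beta a^2/2}$ over the same range of $a$. This gives
$$\int\varphi\Big(\max_iS_i^M-\sum_i\delta_iS_i^M\Big)\le\int\varphi\Big(\max_iS_i^M-\sum_i\delta_i^0S_i^M\Big)\le\sum_{\sigma_i\ne\sigma_j}\int_{x_i>x_j}\varphi\,(S_j^M-S_i^M)_+. \tag{18}$$

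Substitute $a=\sigma_i^2t$ and pair $t$ with $-t$. As $M\to\infty$,
$$S_i^M\to\int_0^\infty\frac{2\sinh(tx_i)}{t}\,e^{-\tau_i^2t^2/2}\,dt=\Psi(x_i/\tau_i),$$
where $\tau_i^2=\tau^2+\beta\sigma_i^4$ and $\Psi(z)=\sqrt{2\pi}\int_0^ze^{v^2/2}dv$.

Dominated convergence applies on the right of (18). The part of $S_j^M-S_i^M$ from $|a|\le1$ is bounded by $Ce^{C|x|}$. For $a>1$, bound $\ell_j-\ell_i$ by $\ell_j$. For $a<-1$, bound $\ell_i-\ell_j$ by $\ell_i$. In both cases the integral against $\varphi$ over $x_i>x_j$ is at most $e^{-a^2/2V}$, leaving the integrable weight $|a|^{-1}e^{-\beta a^2/2}$.

Now take a pair with $\sigma_i<\sigma_j$. The order of $x_i,x_j$ differs from the order of $x_i/\tau_i,x_j/\tau_j$ only if they have the same sign and
$$|x_i|\le|x_j|\le|x_i|\,\tau_j/\tau_i.$$
For fixed $x_i$, this is an interval of length $O(\beta|x_i|)$. On it, the two scores differ by at most $C\beta|x_i|e^{x_i^2/2\tau_i^2}$, and the density of the pair is at most $Ce^{-x_i^2/2\tau^2}$. So the limit of the right side of (18) is at most
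$$C\int\beta^2x^2e^{-\beta x^2/C}dx=O(\sqrt\beta).$$

Apply Fatou's lemma to the left side of (18), first as $M\to\infty$ and then as $\beta\to0$. We obtain
$$\int\varphi\Big(\max_i\Psi(x_i/\tau)-\sum_i\delta_i(x)\Psi(x_i/\tau)\Big)dx=0.$$
Since $\Psi$ is strictly increasing, $\delta=\delta^0$ almost everywhere. ∎
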